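# Persistence, sparsity and the cost of context explosion in time-series causal discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

When lagged, endogenous context variables switch causal links on and off, the number of context-specific graphs is exponential in the maximal lag. Existing methods cope if each variable has one context parent, or if the context stays constant over a whole lag window. We determine how these two requirements trade off. Suppose that each variable has at most $k$ context parents at unknown lags and boundedly many system parents, and that each context switches with conditional probability at most $\varepsilon$ per step. For bounded nonparametric mechanisms with Gaussian noise, we recover the parents of every system variable in every context from one trajectory. The running time depends on the number $n$ of lagged variables as $n^{O(1+\min\{k,\varepsilon k^3\})}$. The feedback into the contexts is unknown, and no stationarity or mixing is needed. The cube is real. For a single context series, we prove unconditionally that test-based methods need this exponent up to a factor $\log k$. For many series, the exponent is optimal for all algorithms under the standard hardness conjecture for juntas.

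---

The regime of a dynamical system is often produced by the system itself and takes effect with a delay. Rainfall sets the moisture of the soil, and the recent history of the soil decides which heat fluxes matter. Popescu, Günther, Rabel and Runge (2026) model this with observed, discrete, endogenous context series. They identify *context explosion* as the main obstacle: a $K$-valued context with maximal lag $\tau$ defines $K^{\tau+1}$ graphs.

They give two remedies, each with an oracle guarantee. PAC-PCMCI$^+$ relies on persistence and learns the $K$ graphs of constant windows. SAC-PCMCI$^+$ relies on sparsity and allows one context parent per variable. The territory in between is described by a schematic diagram, and the case of several context parents is left open. Searching over all sets of $k$ context parents costs $n^k$. How much of this cost does persistence remove when regimes are much shorter than the lag window?

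We answer this with three results: (1) an algorithm whose exponent stays bounded for up to $k\approx\varepsilon^{-1/3}$ context parents at arbitrary lags, and for up to $k\approx\varepsilon^{-1}$ at well-separated lags; (2) an unconditional lower bound for one context series, which matches up to a logarithm; and (3) a reduction from learning juntas, which matches up to a constant.

## 1. Related Work

**Causal discovery with contexts** Günther et al. (2024) treat endogenous contexts for i.i.d. data. Popescu et al. (2026) extend this to time series on the basis of PCMCI$^+$ (Runge, 2020). Work on hidden regimes concentrates on detecting and identifying them (Saggioro et al., 2020; Balsells-Rodas et al., 2026; Hulsman et al., 2026). To our knowledge, none of these works determines the cost of finding several lagged context parents.

**Learning from dynamics** An $r$-junta is a Boolean function of $r$ unknown bits out of $n$. Learning it from independent uniform examples is conjectured to take time $n^{\Omega(r)}$ (see Mossel et al., 2004; Valiant, 2015). It is known that temporal correlation can remove this barrier. This was shown for uniform random walks (Bshouty et al., 2005; Arpe & Mossel, 2008; Cornacchia et al., 2026) and for single-site chains (Kanade & Mossel, 2015). The closest result on structure learning is by Gaitonde et al. (2025), who learn higher-order Markov random fields from Glauber dynamics. We take from this literature the idea of comparing nearby time points.

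**Positioning this work** Those results concern specific Markov dynamics without lag windows. Here the law of the contexts is unknown and has unbounded memory, several parents can switch together, and one series supplies many parents. The last feature produces the cube.

Several of our tools are borrowed. Escaping selection through tail events resembles identification at infinity (Chamberlain, 1986). The score is a form of $L_1$ polynomial regression (Kalai et al., 2008). Lemma B.3 is in the spirit of Chang's lemma (Impagliazzo et al., 2014) and uses Maurey's sampling argument. The final phase follows Bresler et al. (2013). Lemma B.5 uses the standard duality between limited independence and low-degree polynomials.

## 2. Preliminaries

We observe real system series $X^1,\dots,X^N$ and context series $C^1,\dots,C^D$ with $K\ge2$ values, at times $1,\dots,T$. Earlier values are arbitrary. A **node** is a series at a time. Nodes are generated in time order, and in a known order within each step. The **past** of a node consists of all earlier nodes.

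A **coordinate** is a series together with a lag in $\{0,\dots,\tau\}$. There are $n=(N+D)(\tau+1)$ coordinates. A coordinate is **admissible** for a system series $Y$ if its node precedes $Y_t$. For sets $S$ of context coordinates and $Q$ of system coordinates, $C^S_t$ and $X^Q_t$ denote their values as seen from time $t$.

Fix constants $d$ and $0<\Delta\le1\le B$.

**Assumption 2.1** (Mechanisms). Each system series $Y$ has admissible context parents $L$ and system parents $P$, with $|P|\le d$, such that
$$Y_t=f(C^L_t,X^P_t)+\sigma\eta_t .$$
Here $\eta_t\sim\mathcal N(0,1)$ is independent of the past, $\sigma\in[1/B,B]$, $|f|\le B$, and each $f(c,\cdot)$ is $B$-Lipschitz in the maximum norm. The objects $L,P,f,\sigma$ are unknown and depend on $Y$.

**Assumption 2.2** (Link strength). For each $a\in L$, changing only coordinate $a$ changes $f(c,x)$ by at least $\Delta$ for some $c$ and some $x\in[-B,B]^P$. For each $a\in P$ and each $c$, either $f(c,\cdot)$ does not depend on $x_a$, or it differs by at least $\Delta$ between two points of $[-B,B]^P$ that differ only in $x_a$. The second case holds for at least one $c$.

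**Assumption 2.3** (Positivity). Given its past, each context node takes each value with probability at least $\alpha>0$.

The context mechanisms may depend on the entire past and may change over time. Faithfulness is not assumed.

## 3. Challenges

### 3.1. Context explosion

We use graded versions of the two properties of Popescu et al.

**Property 1** ($\varepsilon$-persistence). *Given all earlier context nodes, $C^v_t\ne C^v_{t-1}$ has probability at most $\varepsilon$.*

This is a one-sided Santha–Vazirani condition (Santha & Vazirani, 1986). It concerns the context record alone and does not involve $\tau$.

**Property 2** ($k$-sparsity). *Each system series has $|L|\le k$.*

Only about $\varepsilon k$ parents switch per step, so one might expect $\varepsilon k$ to govern the difficulty. With lags, it does not.

*Example* 3.1 (A pattern that cannot recur quickly). Let $Z$ be a binary context. Call $t$ **active** if $Z$ equals $0$ at lags $0,\dots,\kappa-1$ and equals $1$ at lags $\kappa,2\kappa,\dots,\kappa^2$. Every $u\in\{1,\dots,\kappa^2\}$ is a difference $b-a$ of a lag $b$ from the second list and a lag $a$ from the first. If $t$ and $t+u$ were both active, $Z_{t-a}$ would be both $0$ and $1$. Thus $2\kappa$ parents can keep a link switched off except at times more than $\kappa^2$ apart. The other parents drift unobserved in the meantime.

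**Definition 3.2** (Free shift). The free shift of $Y$ is the least positive integer $u$ that is not a difference of two lags of one series in $L\cup P\cup\{(Y,0)\}$. Let $w$ be a known upper bound on all free shifts, and put
$$\lambda=\min\{k,\ \varepsilon kw\}.$$

Counting differences shows that $w=k^2+d^2$ is always valid. If the lags of each context series in $L$ are more than $d^2+1$ apart, then $w=d^2+1$ is valid. The algorithm may also assume $w\le\tau+1$.

### 3.2. Selection bias and decoys

Comparing $Y_t$ and $Y_{t+u}$ at matching parent values selects on nodes that $Y_t$ may have caused. In addition, irrelevant contexts can react to relevant ones, so every candidate parent may be correlated with changes in $Y$. We handle the first problem with tail events that outweigh any bounded selection. We handle the second by showing that only few decoys can appear to switch faster than Property 1 allows.

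## 4. Graphical objects

Let $\mathbf c$ assign values to all context coordinates. The **context window graph** $G_{\mathbf c}$ has, for each system series $Y$, an edge into $Y_t$ from every coordinate in $L$ and from every $a\in P$ on which $f(\mathbf c_L,\cdot)$ depends.

Under our assumptions, the system variables have full support in every context. These edges are therefore the edges into system variables in the descriptive graph of Popescu et al. All $K^{D(\tau+1)}$ graphs are encoded by the sets $L,P$ and one table with at most $K^k$ rows per system series. This encoding is our output.

## 5. Time-series causal discovery by switch screening

Cut the trajectory into $m$ disjoint **blocks** of the form $[t-\tau,t+w]$. Partition $[-B,B]$ into $\lceil32B^2/\Delta\rceil$ equal intervals. A **box** is a product of such intervals, so $f(c,\cdot)$ varies by at most $\Delta/16$ on a box. The parameters $z,p,r,H,\gamma,\ell$ are listed in App. A.

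**Detecting a change.** Fix $Y$, candidate parents $(S,Q)$, a shift $u$, a box $\mathcal B$ on $Q$ and an interval endpoint $y$. Let $\Omega$ be the set of blocks in which
$$C^S_t=C^S_{t+u},\quad X^Q_t,X^Q_{t+u}\in\mathcal B,\quad Y_t\ge y+z+\tfrac38\Delta,\quad Y_{t+u}\le y-z-\tfrac38\Delta. \tag{1}$$
For the right choices, most of these blocks contain a switch of a context parent outside $S$.

**Scoring switches.** A **switch index** is a pair $i=(v,h)$ with $-\tau<h\le w$. In each block, set $s_i=\mathbb 1\{C^v_{t+h}\ne C^v_{t+h-1}\}$ and $\omega_i=s_i-2\varepsilon$. Indices are ordered as their nodes are. The **span** of the context coordinate $(v,l)$ is $\{(v,h):-l<h\le u-l\}$. If no switch occurs in its span, a coordinate has the same value at $t$ and $t+u$.

Write $\mathbb E_\Omega$ and $\mathbb P_\Omega$ for averages and frequencies over $\Omega$. Define
$$\operatorname{score}_\Omega(i)=\max_q\ \mathbb E_\Omega\big[\omega_iq-|\omega_i|\operatorname{dist}(q,[0,1])\big]. \tag{2}$$
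Here $q$ ranges over polynomials in $(s_{i'})_{i'<i}$ of degree at most $r$ whose absolute coefficients sum to at most $H$. This is a linear program with $n^{O(r)}+O(m)$ variables and constraints. A high score means that earlier switches single out a part of $\Omega$ on which switch $i$ is too frequent.

**Cells.** A **cell** on $(S,Q)$ consists of values for $S$ and a box on $Q$. Its **mean** is the average of $Y_t$ over the blocks that fall in it.

**Algorithm 1** (run for each system series $Y$, using admissible coordinates only)

1. If $\varepsilon w\ge1/4$, let $\mathcal L$ contain all pairs $(S,Q)$ with $|S|\le k$ and $|Q|\le d$, and go to step 3.
2. Start with $\mathcal L=\{(\emptyset,Q):|Q|\le d\}$. Process each $(S,Q)\in\mathcal L$ with $|S|<k$, including pairs added later. For every $u\le w$, $\mathcal B$ and $y$, form $\Omega$ by (1). If $|\Omega|\ge pm$, keep up to $\ell$ indices with score at least $\gamma$. Add $(S\cup\{a\},Q)$ for every context coordinate $a\notin S$ whose span contains a kept index.
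3. Accept $(S,Q)\in\mathcal L$ if, for every $(S',Q')\in\mathcal L$, any two cells on $(S\cup S',Q\cup Q')$ that agree on $(S,Q)$ have means within $\Delta/2$. Let $(\hat L,\hat P)$ be a smallest accepted pair.
4. Report $a\in\hat P$ as a parent in context $c$ if two cells on $(\hat L,\hat P)$ that have context $c$ and differ only in $a$ have means more than $\Delta/2$ apart.

## 6. Theoretical results

The proofs are in App. B.

**Theorem 6.1** (Recovery of all context window graphs). *Suppose that Assumptions 2.1–2.3 and Properties 1–2 hold. There is $F=\exp(O(k^2\log^2(1/\alpha)))$, with a constant depending only on $d,B,\Delta$, such that the following holds. If*
$$T\ge F\,(\tau+1)\log(n/\delta),$$
*then Algorithm 1 returns all graphs $G_{\mathbf c}$ with probability at least $1-\delta$. Its running time is*
$$(F\log(2/\delta))^{O(1)}\;n^{O(1+d+\lambda)},$$
*with absolute constants in the exponents.*

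For the first lower bound, a **query of size $q$** names $q$ time points and receives the exact joint law of all variables at those times. One query answers any oracle conditional independence test, pooled or masked, that involves at most $q$ nodes including the mask. Masks that hold a whole window constant are larger than the queries allowed below. By positivity, however, they retain an expected fraction of at most $(1-\alpha)^\tau$ of the data.

**Theorem 6.2** (One context series). *There are absolute constants $c,C>0$ with the following property. Let $k\ge2$, $\varepsilon\le1/2$, $w\le k^2$ and $\lambda\ge C\log k$, and let $\tau$ be large enough. Consider stationary models that satisfy the hypotheses of Theorem 6.1 with one four-valued context series, $N=2$, $d=B=\Delta=1$ and $\alpha=\varepsilon^2/64$. Any adaptive randomized procedure that finds their context parents with probability at least $2/3$, using queries of size at most $\tau^{1/4}$, needs at least*
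$$\tau^{\,c\lambda/\log k}$$
*queries in the worst case.*

**Theorem 6.3** (Many context series). *Let $\varepsilon\le1/2$ and $w\le k^2$. Suppose that an algorithm finds the context parents with probability at least $2/3$ in time $O(n^a)$, for all models that satisfy the hypotheses of Theorem 6.1 with $K=2$, $d=B=\Delta=1$ and $\alpha=\varepsilon/4$. Then the relevant bits of a $\lfloor\lambda/512\rfloor$-junta on $n$ bits can be found from uniform examples in time $O(n^{a+1})$. The implied constants may depend on $k$ and $\varepsilon$.*

For fixed $d$, the three theorems give the following picture. It is tight up to constants under the junta conjecture, and up to logarithms for test-based methods on one series.

| Lags of the context parents | Order of the exponent of $n$ | Exponent bounded up to |
|---|---|---|
| well separated | $1+\varepsilon k$ | $k\approx\varepsilon^{-1}$ |
| arbitrary | $1+\min\{k,\varepsilon k^3\}$ | $k\approx\varepsilon^{-1/3}$ |

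At $k\approx\varepsilon^{-1/2}$, the expected number of parent switches per step tends to zero with $\varepsilon$. Yet with arbitrary lags the exponent already has the order of exhaustive search.

## 7. Discussion and conclusion

**Summary** Persistence and sparsity act through the single quantity $\lambda$. Regimes need not outlast the lag window. If switches occur at a rate of at most about $k^{-3}$, the dependence of the exponent on $k$ disappears.

**Strengths** The guarantee is for finite samples and covers every context, including windows that never occur in the data. It allows feedback loops through the context.

**Limitations** The factor $F$ is large, so the result describes scaling in dimension and lag and is not yet a practical method. We need bounded mechanisms and a known order within each time step. Edges into context variables are not learned, since their mechanisms are unrestricted. Property 1 is a conditional bound, which is stronger than a bound on the average switching rate.

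**Future work** The factor $\log k$ for one series, the best value of $F$, and unbounded linear mechanisms remain open.

## A. Parameters

Given its past, a system node is Gaussian with mean in $[-B,B]$ and standard deviation in $[1/B,B]$. It therefore falls in each grid interval with probability at least some $\alpha_0=\alpha_0(B,\Delta)>0$. Put $\pi=\alpha^{2k}\alpha_0^{2d}$.

Step 2 runs only if $\varepsilon w<1/4$. Then $\varepsilon<1/4$ and $\lambda=\varepsilon kw<k/4$, and we set
$$r=\lceil16\lambda\rceil,\qquad H=\lceil(e/\varepsilon)^r\rceil,\qquad \gamma=\frac{e^{-4\lambda}}{28kwH},\qquad z=\frac{2B^2}{\Delta}\log\frac{16e^{4\lambda}}{\pi},$$
$$p=\frac\pi2\,\mathbb P(\mathcal N(0,1)\ge Bz)^2,\qquad \ell=\Big\lceil\frac4\gamma\log\frac8{p\gamma}\Big\rceil .$$

Since $\alpha\le\min\{\varepsilon,1/2\}$, the quantities $w,H,1/\gamma,\ell$ are at most $\alpha^{-O(k)}$, and $1/p\le\exp(O(k^2\log^2(1/\alpha)))$. We take $m=\lceil F_0\log(n/\delta)\rceil$ with a sufficiently large $F_0=\exp(O(k^2\log^2(1/\alpha)))$.

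We use the Azuma–Hoeffding inequality in the following form. If events in successive blocks have conditional probability at most $\theta$, their frequency exceeds $\theta+x$ with probability at most $e^{-2mx^2}$. The symmetric statement holds for lower bounds.

## B. Proofs

### B.1. Correctness of Algorithm 1

Lemmas B.1–B.3 assume $\varepsilon w<1/4$. The first shows that event (1) detects switches despite selection.

**Lemma B.1.** *With probability at least $1-\delta/3$, the following holds for every $Y$ and every $S\subsetneq L$. Take $Q=P$ and let $u$ be the free shift. For some $\mathcal B$ and $y$,*
$$|\Omega|\ge pm\qquad\text{and}\qquad \mathbb P_\Omega(C^L_t=C^L_{t+u})\le e^{-4\lambda}/4 .$$

*Proof.* By Assumption 2.2, there are $c,c'$ that agree on $S$ and a point $x^\circ\in[-B,B]^P$ with $f(c,x^\circ)-f(c',x^\circ)\ge\Delta$. Let $\mathcal B$ contain $x^\circ$, and let $y$ be within $\Delta/16$ of the midpoint of the two values. On $\mathcal B$ we have $f(c,\cdot)\ge y+3\Delta/8$ and $f(c',\cdot)\le y-3\Delta/8$. Put $\Psi(x)=\mathbb P(\sigma\eta\ge x)$ and $\theta=\pi\Psi(z)^2\ge2p$. All probabilities below are conditional on the earlier blocks.

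*True detections.* Event (1) occurs if $C^L_t=c$, $C^L_{t+u}=c'$, both vectors of system parents lie in $\mathcal B$, $\sigma\eta_t\ge z$ and $\sigma\eta_{t+u}\le-z$. Since $u$ is the free shift, these requirements concern distinct nodes. Multiplying conditional lower bounds in the order of generation gives probability at least $\theta$.

*False detections.* Put $a=f(C^L_t,x^\circ)-y$, which is determined before $Y_t$. If (1) holds and $C^L_t=C^L_{t+u}$, then
$$\sigma\eta_t\ge z+\tfrac5{16}\Delta-a\qquad\text{and}\qquad-\sigma\eta_{t+u}\ge z+\tfrac5{16}\Delta+a .$$
The two noises are independent of each other and of $a$. By log-concavity of $\Psi$, this has probability at most $\Psi(z+5\Delta/16)^2$. Since $\Psi(z+x)\le e^{-zx/\sigma^2}\Psi(z)$ for $x\ge0$, that is at most
$$e^{-z\Delta/(2B^2)}\Psi(z)^2=\theta e^{-4\lambda}/16 .$$

Apply Azuma–Hoeffding with deviations of at least $pe^{-4\lambda}/8$, and take a union bound over at most $N2^k$ pairs $(Y,S)$. This gives $|\Omega|\ge m\theta/2$, with at most $m\theta e^{-4\lambda}/8$ false detections. ∎

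The next lemma is deterministic. It shows that the scores notice when switch-free blocks are too rare, and it is the source of the exponent.

**Lemma B.2.** *Let $I$ be a set of at most $kw$ switch indices, all with $\operatorname{score}_\Omega(i)<\gamma$. Then $\mathbb P_\Omega(s_i=0\text{ for all }i\in I)\ge e^{-4\lambda}/2$.*

*Proof.* Write $s_A=\prod_{i\in A}s_i$. The number of subsets of $I$ of size at most $r$ is at most $\varepsilon^{-r}(1+\varepsilon)^{kw}\le\varepsilon^{-r}e^\lambda\le H$.

Let $A\subseteq I$ have $1\le|A|\le r+1$ and last element $i$. Taking $q=s_{A\setminus i}$ in (2) gives $\mathbb E_\Omega s_A\le2\varepsilon\,\mathbb E_\Omega s_{A\setminus i}+\gamma$. As $2\varepsilon\le1/2$, induction yields
$$\mathbb E_\Omega s_A\le(2\varepsilon)^{|A|}+2\gamma. \tag{3}$$

For $i\in I$, let $I_i$ consist of the earlier elements of $I$, and let $N_i$ indicate that no switch in $I_i$ occurs. The polynomial
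$$q_i=\sum_{A\subseteq I_i,\ |A|<r}(-1)^{|A|}s_A$$
is allowed in (2). The Bonferroni inequalities give $|N_i-q_i|\le\sum_{A\subseteq I_i,|A|=r}s_A$. Using $|\omega_i|\le s_i+2\varepsilon$ and (3),
$$\mathbb E_\Omega\big[|\omega_i|\,|N_i-q_i|\big]\le4\varepsilon\frac{(2\lambda)^r}{r!}+3H\gamma=:\beta .$$
Since $\operatorname{dist}(q_i,[0,1])\le|N_i-q_i|$, the bound on the score gives $\mathbb E_\Omega[\omega_iN_i]\le\gamma+2\beta$. Equivalently,
$$\mathbb E_\Omega[N_i(1-s_i)]\ge(1-2\varepsilon)\,\mathbb E_\Omega N_i-\gamma-2\beta .$$
Iterating over $I$, the probability in the lemma is at least
$$(1-2\varepsilon)^{kw}-8\lambda\frac{(2\lambda)^r}{r!}-7kwH\gamma .$$
The first term is at least $e^{-4\lambda}$, and the last equals $e^{-4\lambda}/4$. For the middle term, $(2\lambda)^r/r!\le(e/8)^r\le e^{-16\lambda}$ and $32\lambda\le e^{12\lambda}$. So it is at most $e^{-4\lambda}/4$. ∎

Decoys may have high scores too. The following lemma bounds their number independently of $n$, however $\Omega$ was selected.

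**Lemma B.3.** *With probability at least $1-\delta/3$, every set $\Omega$ of at least $pm$ blocks has fewer than $\ell$ indices with score at least $\gamma$.*

*Proof.* Put $M=\lceil16H^2/\gamma^2\rceil$. A *predictor* for $i$ is an average of $M$ terms, clipped to $[0,1]$. Each term is $0$ or $\pm Hs_A$, where $A$ consists of at most $r$ indices before $i$.

Fix a set $J$ of $\ell$ indices and a predictor $\psi_i$ for each, and put $W=\sum_{i\in J}\omega_i\psi_i$. By Property 1,
$$\mathbb E[e^{\omega_i\psi_i}\mid\text{earlier context nodes}]\le e^{-2\varepsilon\psi_i}\big(1+\varepsilon(e^{\psi_i}-1)\big)\le1 .$$
Hence, given the contexts of earlier blocks, $W>\ell\gamma/4$ has probability at most $e^{-\ell\gamma/4}\le p\gamma/8$. The frequency of this event exceeds $p\gamma/4$ with probability at most $e^{-mp^2\gamma^2/32}$.

There are $\exp(O(\ell Mr\log n))$ choices of $J$ and predictors. So with probability at least $1-\delta/3$, the frequency is at most $p\gamma/4$ for all of them. Since $W\le\ell$, every $\Omega$ with $|\Omega|\ge pm$ then satisfies
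$$\mathbb E_\Omega W\le\ell\gamma/2. \tag{4}$$

Now suppose that $q=\sum_Ac_As_A$ attains a score of at least $\gamma$ for $i$. Sample $M$ independent terms, each equal to $H\operatorname{sign}(c_A)s_A$ with probability $|c_A|/H$ and to $0$ otherwise. At every point, their average $q'$ has mean $q$ and variance at most $H^2/M$. So some outcome has $\mathbb E_\Omega|q-q'|\le\gamma/4$.

Clipping is 1-Lipschitz, $|\omega_i|\le1$, and $\omega_i\operatorname{clip}(q)\ge\omega_iq-|\omega_i|\operatorname{dist}(q,[0,1])$. The predictor $\psi_i=\operatorname{clip}(q')$ therefore has $\mathbb E_\Omega[\omega_i\psi_i]\ge3\gamma/4$. If $\ell$ such indices existed, they would contradict (4). ∎

**Proof of Theorem 6.1.**

*The list contains $(L,P)$.* This is immediate if $\varepsilon w\ge1/4$. Otherwise, work on the events of Lemmas B.1 and B.3, and suppose that $(S,P)\in\mathcal L$ with $S\subsetneq L$. Take $\Omega$ from Lemma B.1, and let $I$ be the union of the spans of $L\setminus S$.

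A block of $\Omega$ with no switch in $I$ has $C^L_t=C^L_{t+u}$. Such blocks form at most a fraction $e^{-4\lambda}/4$ of $\Omega$. By Lemma B.2, some $i\in I$ has score at least $\gamma$, and by Lemma B.3 it is kept. Thus step 2 adds $(S\cup\{a\},P)$ for some $a\in L\setminus S$. Induction from $S=\emptyset$ gives $(L,P)\in\mathcal L$.

*Cell means are accurate.* A cell on at most $2k$ context coordinates and $2d$ system coordinates has conditional probability at least $\pi$ in each block. Its indicator is determined before $\eta_t$. The logarithm of the number of such cells is $O((k+d)\log(n/\alpha))$.

Apply Azuma–Hoeffding and its Gaussian version. With probability at least $1-\delta/3$, for every $Y$, each such cell contains at least $m\pi/2$ blocks, and the sum of $\sigma\eta_t$ over them has absolute value at most $m\pi\Delta/32$. If the coordinates of a cell include $(L,P)$, its mean is then within $\Delta/8$ of the value of $f$ at any of its points.

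*Steps 3 and 4 are correct.* If $(S,Q)$ includes $(L,P)$, the means compared in step 3 differ by at most $\Delta/4$, so the pair is accepted. If $(S,Q)$ misses a parent, take $(S',Q')=(L,P)$. The two points that Assumption 2.2 gives for this parent yield cells that agree on $(S,Q)$ and have means at least $3\Delta/4$ apart. Hence $(\hat L,\hat P)=(L,P)$. The same two bounds justify step 4.

*Running time.* If $\varepsilon w\ge1/4$, then $\lambda\ge k/4$ and $|\mathcal L|\le n^{O(d+\lambda)}$. Otherwise each pair creates $O(w^2\ell)\le\alpha^{-O(k)}$ new pairs, to depth $k$. Then $|\mathcal L|\le\alpha^{-O(k^2)}(n+1)^d$, and each score takes time polynomial in $m$ and $n^r$, with $r\le16\lambda+1$. Steps 3 and 4 take time polynomial in $|\mathcal L|$, $m$ and $K^k$. ∎

### B.2. The reduction from juntas

From here on, only the model parameters keep their earlier meaning. Both lower bounds share the following ingredients.

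Let $Z$ be a stationary binary chain that flips independently with probability $\varepsilon/4$. Define active times as in Example 3.1, with
$$\kappa=\min\{\lfloor k/4\rfloor,\lfloor\sqrt{w-1}\rfloor\}.$$
If $\kappa=0$, all times are active. Since $w\le k^2$, we have $(\kappa+1)^2\ge w/16$, and so $w/32\le\kappa^2+1\le w$.

Put $\Lambda_0=\lfloor\kappa^2/2\rfloor+1\ge w/64$. If time is divided into **epochs** of equal length $\Lambda\le\Lambda_0$, then $(t,t']$ contains a whole epoch for any active times $t<t'$.

The system consists of standard Gaussian white noise $X$ and
$$Y_t=\mathbb 1\{t\text{ is active}\}\;G_t\;\varphi(X_{t-1})+\eta_t. \tag{5}$$
Here $\varphi$ clips to $[-1,1]$, and $G_t\in\{0,1\}$ is a function of at most $k/2$ further context coordinates. Contexts come first within each step. Assumptions 2.1–2.2 hold with $d=B=\Delta=1$, and so does Property 2.

**Lemma B.4** (Parity blocks). *Let $\epsilon\le1/2$ and $g\ge2/\epsilon$. Toss a fair coin, and draw $g$ independent $\mathrm{Ber}(\epsilon/2)$ bits conditioned on their parity being the coin. Given the earlier bits, each bit equals $1$ with probability in $[\epsilon/4,\epsilon]$.*

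*Proof.* The density with respect to the product law takes the two values $1/(1\pm(1-\epsilon)^g)$. Their ratio is at most $(1+e^{-2})/(1-e^{-2})<2$. So each conditional probability is within a factor $2$ of $\epsilon/2$. ∎

**Proof of Theorem 6.3.** Let $g$ be a junta on $n_0$ bits with at most $\lfloor\lambda/512\rfloor$ relevant bits. Put $b=\lceil2/(\varepsilon\Lambda_0)\rceil$. Then
$$\frac{k}{2b}\ge\frac k4\min\Big\{1,\frac{\varepsilon w}{128}\Big\}\ge\frac{\lambda}{512}.$$

Besides $Z$, take $n_0$ groups of $b$ binary context series with uniform initial values. For each group and each epoch of length $\Lambda_0$, draw the $b\Lambda_0$ flips as an independent parity block with $\epsilon=\varepsilon$. Let $\Pi_t\in\{0,1\}^{n_0}$ list the parities of the groups at time $t$, and use $G_t=g(\Pi_t)$ in (5).

This $G_t$ has at most $k/2$ parents. The free shift is $\kappa^2+1\le w$. Lemma B.4 gives Property 1 and Assumption 2.3 with $\alpha=\varepsilon/4$. With $\tau=\kappa^2+1$ we have $n=O(n_0)$.

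To simulate the model, first draw $Z$. In each group, reserve one fair coin for each active time. For the first active time, this is an initial value. For each later one, it is the coin of an epoch lying wholly between that time and the previous active time. Draw everything that is not reserved.

The reserved coins now correspond bijectively to the values of $\Pi_t$ at active times. We may therefore choose them so that these values equal independent uniform examples, and then draw the reserved blocks given their coins. The labels of the examples supply $G_t$ whenever (5) needs it.

The simulation is exact and costs $O(n_0)$ per time step. The groups that contain context parents of $Y$ are exactly the relevant bits of $g$. ∎

### B.3. The lower bound for one series

In a single series, each switch passes through every parent lag in turn, so the groups of App. B.2 would overlap. Instead, we let every translate of the lag set propose switches, and we use flags to decide which proposal is realized. The next lemma constructs the law of the proposals.

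Let $h\ge4$ and $0<\zeta\le1/16$. A **pair** $(f,y)\in\{0,1\}^2$ consists of a flag and a bit. Put
$$\mu=\mathrm{Ber}(h^{-2})\times\mathrm{Ber}(\zeta),\qquad\rho=1-2\zeta,\qquad\chi(f,y)=\rho+f\,(1-h^{-2})^{h-1}\big((-1)^y-\rho\big).$$

**Lemma B.5.** *If $r\ge1$ and $\zeta h\ge30r\log h$, there is a law $\nu$ of $h$ pairs $(M_1,\dots,M_h)$ with the following properties.*

1. *Any $r$ of the pairs are independent with law $\mu$.*
2. *For every $I$ with $|I|\le r$ and every function $\phi$, $\ \mathbb E_\nu\big[\phi(M_I)\prod_{i\notin I}\chi(M_i)\big]=0$.*
3. *Given all flags and all other bits, each bit equals $1$ with probability at most $3\zeta$.*

*Proof.* The hypothesis implies $\zeta\ge1/h$ and $4r\le h$. Let
$$\varpi=\big(\mathrm{Ber}(1-1/h)\times\mathrm{Ber}(\zeta)\big)^h,\qquad W=\prod_i\chi(M_i),\qquad\Gamma=h^{5r}.$$
Norms refer to $\varpi$ unless stated otherwise. Let $\mathcal V$ be the span of the functions of at most $r$ pairs.

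*A norm comparison.* Take any product law whose one-coordinate atoms have mass at least $h^{-5}$. Its tensor orthonormal basis of $\mathcal V$ has at most $(4h)^r$ elements, each bounded by $h^{5r/2}$. So every $P\in\mathcal V$ is a sum of functions of $r$ pairs whose maximum norms add up to at most $\Gamma$ times the $L^2$ norm of $P$ under that law.

We have $1/2\le|\chi|\le1$, and $|\chi(1,y)|\ge1-2/h$. Hence $\|W\|_2^2\ge(1-1/h)^h(1-2/h)^{2h}\ge e^{-10}$. Apply the comparison under the product law proportional to $W^2\varpi$. For $Q\in\mathcal V$, it bounds the sum of maximum norms by $e^5\Gamma\|WQ\|_2$.

*Near orthogonality.* Under both $\varpi$ and $\mu^h$, each $\chi(M_i)$ has mean $\rho$. So under either law, $|\mathbb E[W\phi]|\le\rho^{h-2r}\|\phi\|_\infty\le e^{-\zeta h}\|\phi\|_\infty$ whenever $\phi$ depends on at most $2r$ pairs. For $P,Q\in\mathcal V$, this gives
$$|\mathbb E_\varpi[PWQ]|\le e^{5-\zeta h}\Gamma^2\|P\|_2\|WQ\|_2\le\tfrac12\|P\|_2\|WQ\|_2,$$
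$$|\mathbb E_{\mu^h}[WQ]|\le e^{5-\zeta h}\Gamma\|WQ\|_2 .$$
Put $A=\|P\|_2+\|WQ\|_2$. Then $\|P+WQ\|_2^2\ge A^2/4$ and $\|P+WQ\|_\infty\le e^5\Gamma A$. Therefore $\|P+WQ\|_1\ge A/(4e^5\Gamma)$.

*Duality.* It follows that $P+WQ\mapsto-\mathbb E_{\mu^h}[WQ]$ is a well-defined linear functional on $\mathcal V+W\mathcal V$. Its norm with respect to $L^1(\varpi)$ is at most $\theta/2$, where $\theta=8e^{10-\zeta h}\Gamma^2$. By Hahn–Banach, there is a function $\xi$ with $|\xi|\le\theta/2$ and
$$\mathbb E_\varpi[\xi P]=0,\qquad\mathbb E_\varpi[\xi WQ]=-\mathbb E_{\mu^h}[WQ]\qquad(P,Q\in\mathcal V). \tag{6}$$

*The flags.* Let $\mu_0$ and $\varpi_0$ be the laws of the flags under $\mu^h$ and $\varpi$. Let $g$ be the orthogonal projection in $L^2(\mu_0)$ of $d\varpi_0/d\mu_0$ onto polynomials of degree at most $r$. Then
$$\|g\|^2_{L^2(\mu_0)}=\mathbb E_{\varpi_0}g\le\|g\|_\infty\le\Gamma\|g\|_{L^2(\mu_0)},$$
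so $\|g\|_\infty\le\Gamma^2$. The hypothesis gives $\theta\Gamma^2\le1$. Hence $\nu_0=\theta\varpi_0+(1-\theta g)\mu_0$ is a probability law. It dominates $\theta\varpi_0$ and has the same $r$-wise marginals as $\mu_0$.

*Conclusion.* Put $\nu'=\nu_0\times\mathrm{Ber}(\zeta)^h$ and $\nu=\nu'+\xi\varpi$. Then $\frac12\nu'\le\nu\le\frac32\nu'$, which gives property 3. The first identity in (6) gives total mass one and property 1.

For property 2, take $Q=\phi(M_I)/\prod_{i\in I}\chi(M_i)$. Under $\nu'$, the factors $\chi(M_i)$ are independent with mean $\rho$ given the flags. Thus $\mathbb E_{\nu'}[WQ]=\mathbb E_{\mu^h}[WQ]$, and the second identity in (6) cancels this term. ∎

**Proof of Theorem 6.2.** Put
$$h=\lfloor k/2\rfloor,\quad\Lambda=\min\{\Lambda_0,\lfloor1/\varepsilon\rfloor\},\quad\zeta=\varepsilon\Lambda/16,\quad r=\Big\lfloor\frac{\zeta h}{30\log h}\Big\rfloor,\quad R=\lceil8/\varepsilon\rceil .$$
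Then $\zeta h=\Omega(\lambda)$. If $C$ is large, we get $h\ge4$, $r\ge16$ and $r=\Omega(\lambda/\log k)$, with an absolute constant. Below, constants in $O(\cdot)$ may depend on $k$ and $\varepsilon$.

*The models.* Let $n_0=\lfloor\tau/(\Lambda(2h+1))\rfloor$. The **secret** consists of independent uniform integers $a_i\in(2in_0,(2i+1)n_0]$ for $i=1,\dots,h$. Put $a_0=0$. We build two binary processes on $\mathbb Z$, independent of each other and of $Z$.

- The process $V^0$ has a uniform value at time $0$. Its flips form independent parity blocks of length $R$ with $\epsilon=\varepsilon/4$.
- For $V^1$, number the epochs of length $\Lambda$ by $x\in\mathbb Z$, and draw independent **messages** $M^j\sim\nu$ for $j\in\mathbb Z$. Deliver the pair $M^j_i$ to epoch $j-a_i$. If exactly one of the $h$ pairs delivered to $x$ has flag $1$, let $U_x$ be its bit. Otherwise draw $U_x\sim\mathrm{Ber}(\zeta)$ afresh. The process $V^1$ flips $U_x$ times in epoch $x$, at a uniformly random step, and $V^1_0=0$.

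Put $V=V^0\oplus V^1$ and $C=(Z,V)$, and use $G_t=\bigoplus_{i=1}^hV_{t-\Lambda a_i}$ in (5). For large $\tau$, the free shift is $\kappa^2+1\le w$.

By property 3, $U_x=1$ has probability at most $3\zeta$ given all other epochs. So $V^1$ flips with conditional probability at most $3\zeta/(\Lambda(1-3\zeta))\le\varepsilon/4$. The flip probabilities of $Z$ and $V^0$ are $\varepsilon/4$ and within $[\varepsilon/16,\varepsilon/4]$, respectively. This gives Property 1 and Assumption 2.3 with $\alpha=\varepsilon^2/64$.

The law is periodic, and a uniform random time shift modulo $\Lambda R$ makes it stationary. A query to the stationary model is a mixture of $\Lambda R$ queries to the unshifted model. It therefore suffices to treat the unshifted model, at the cost of a constant factor.

*Good secrets.* Fix a query $\mathcal T$ of size $q\le\tau^{1/4}$. Let $\mathcal N$ be the set of epochs containing a time within $2R$ of $\mathcal T$, so that $|\mathcal N|=O(q)$. Let $\mathcal S=\bigcup_{i=0}^h(\mathcal N-a_i)$. Call $i\ge1$ **exposed** if $\mathcal N-a_i$ meets $\mathcal N-a_{i'}$ for some $i'\ne i$, where $i'=0$ is allowed. Call the secret **good** if

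- (a) at most $r$ indices are exposed, and
- (b) each message $M^j$ with $j\notin\mathcal N$ delivers at most $r$ pairs into $\mathcal S$.

Fix $\mathcal D\subset\mathbb Z$ with $|\mathcal D|\le n_0$. Suppose that more than $r$ indices $i$ each satisfy $a_i-a_{i'}\in\mathcal D$ for some $i'\ne i$. These relations contain a forest with at least $r/2$ edges. Root each tree, at $0$ if it contains $0$, and reveal the $a_i$ outward from the roots. Each edge holds with conditional probability at most $|\mathcal D|/n_0$. There are $O(1)$ possible forests, so the event has probability $O((|\mathcal D|/n_0)^{r/2})$.

For (a), apply this with $\mathcal D=\mathcal N-\mathcal N$. For (b), note that $j\notin\mathcal N$ and $j-a_i\in\mathcal N-a_{i'}$ imply $i'\ne i$ and $a_i-a_{i'}\in j-\mathcal N$. Only $O(q\tau)$ values of $j$ can matter. Hence the secret is good except with probability $O(\tau^{2-r/4})$.

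*All good secrets give the same answer.* Condition on $Z$. The answer is determined by the expectations of
$$\prod_{t\in\mathcal T_1}(-1)^{V_t}\prod_{t\in\mathcal T_2}(-1)^{G_t}, \tag{7}$$
where $\mathcal T_1,\mathcal T_2\subseteq\mathcal T$ and all times in $\mathcal T_2$ are active. The product (7) equals $\prod_s(-1)^{V_s}$, taken over the multiset formed by $\mathcal T_1$ and the sets $\mathcal T_2-\Lambda a_i$ for $i\ge1$. Split this multiset into clusters at gaps longer than $2R$.

If some cluster has odd size, the product for $V^0$ contains an independent fair sign. This sign is either the initial value or the coin of a block inside a long gap. So (7) has mean zero.

Otherwise all clusters are even. Pair the sorted times consecutively. The product for $V^1$ is the sign of the number of its flips in the resulting intervals. Each interval has length at most $2R$, so it lies in epochs of $\mathcal S$.

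**Case 1:** $\mathcal T_2=\emptyset$. The multiset does not depend on the secret, and the intervals lie in epochs of $\mathcal N$. Every message delivers at most $r$ pairs into $\mathcal N$. For $j\notin\mathcal N$ this is (b). For $j\in\mathcal N$ it follows from (a), because each such pair has an exposed index. By property 1, the $U_x$ with $x\in\mathcal N$ are independent $\mathrm{Ber}(\zeta)$. So the mean of (7) is the same for all good secrets.

**Case 2:** $\mathcal T_2\ne\emptyset$. Let $I$ be the set of exposed indices, so $|I|\le r<h$. For $i\notin I$, the times $\mathcal T_2-\Lambda a_i$ form whole clusters. Since clusters are even, $\mathcal T_2$ has two first times $t<t'$, and $(t,t']-\Lambda a_i$ is one of the intervals. The interval $(t,t']$ contains a whole epoch $j\in\mathcal N$. The product for $V^1$ is therefore
$$\Phi\cdot\prod_{i\notin I}(-1)^{U_{j-a_i}},$$
where $\Phi$ depends only on the other epochs of $\mathcal S$.

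By (b) and property 1, the pairs delivered into $\mathcal S$ by messages with index outside $\mathcal N$ are independent with law $\mu$. For $i\notin I$, epoch $j-a_i$ receives $M^j_i$ and $h-1$ pairs of this kind. Indeed, a second message with index in $\mathcal N$ would expose $i$. Averaging over these $h-1$ pairs and the fresh bit turns $(-1)^{U_{j-a_i}}$ into $\chi(M^j_i)$. The factor $\Phi$ depends on $M^j$ only through $M^j_I$. By property 2, the mean is zero.

Thus every query has a default answer, which all secrets that are good for it produce.

*Counting.* Fix the random bits of a procedure, and run it on the default answers. Every secret that is good for all the resulting queries leads to the same output. That output is correct for at most one secret. With $J$ queries, the success probability for a random secret is therefore at most
$$O(J\tau^{2-r/4})+n_0^{-h}.$$
Since $r\ge16$ and $r=\Omega(\lambda/\log k)$, success probability $2/3$ requires $J\ge\tau^{c\lambda/\log k}$ for large $\tau$. ∎
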